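# Correcting a Guessed Theory: Query and Pass Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to find the interesting sentences of a database is to guess the answer and then correct it. We determine the cost of the correction when sentences are subsets of $n$ attributes and the data is accessed only by evaluating a monotone selection predicate. Suppose that the guess is wrong on at most $e$ sentences and the true border has at most $b$ sentences, where $1\le e\le b\le 2^{n/4}$. For randomized, always correct algorithms that are given $e$ and $b$, the optimal worst-case expected number of evaluations is $b\rho$, up to powers of $\log n$, where
$$\frac1{\ln\rho}=\frac1{\ln(2+ne/b)}+\frac1{\ln(2+(e/b)\log_2 b)}.$$
For exponentially large borders this is the geometric mean of the lower and upper bounds of Mannila and Toivonen. We also show that algorithms limited to $k$ passes need $e\log b/(\log n)^{O(k)}$ evaluations.

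**Keywords:** theory of knowledge discovery, borders, guess-and-correct algorithm, membership queries, lower bounds

## 1. Introduction

Many data mining tasks ask for all sentences that satisfy a monotone selection predicate. Often an approximate answer is already available, from a sample (Toivonen, 1996) or from an earlier state of the database (Thomas et al., 1997). In this paper we study how much work it takes to make such an answer exact.

Mannila and Toivonen (1997) proved that even verifying a correct answer requires evaluating its whole border, say $b$ sentences. Their guess-and-correct algorithm repairs a guess with $e$ errors. For sets of $n$ attributes, their analysis gives at most $b+(n+1)e$ evaluations. They singled out the efficiency of this method as a question for further study.

The gap has a simple cause. A sentence can appear to be on the border only because an error next to it has not yet been found, and one error can mislead us about $n$ sentences. We show how much of this waste can be avoided. For $e\le b\le2^{n/4}$ we give a lower bound and a randomized algorithm that agree up to powers of $\log n$. When $\log b=\Theta(n)$, the answer is $b+\sqrt{neb}$. In that case we also show that improving on $b+ne$ by a power of $n$ takes $\Omega(\log n/\log\log n)$ passes.

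The closest earlier work concerns learning a monotone Boolean function without a guess. There $O(n)$ queries per border element suffice (Gainanov, 1984; see also Gunopulos et al., 2003), and Kurz (2014) proved a deterministic lower bound of $(1-o(1))\log_2n$ per element. Our lower bound applies without a guess as well, and gives a power of $n$ already for borders of size $2^{n^\alpha}$, for any fixed $0<\alpha<1$. Theory revision (Goldsmith et al., 2002) also starts from an approximate answer, but it uses a syntactic distance and allows equivalence queries.

Section 2 states the results. Sections 3 and 4 prove the lower bounds. The algorithm is described in Section 5 and analyzed in Section 6, and Section 7 concludes.

## 2. The correction problem

The sentences are the subsets of $R=\{A_1,\dots,A_n\}$. The theory $\mathcal T$ and the guess $\mathcal S$ are families closed under taking subsets. The *border* $\mathcal Bd(\mathcal T)$ consists of the maximal members and the minimal nonmembers of $\mathcal T$. An *error* is a set in $\Delta=\mathcal S\triangle\mathcal T$. Two sets are *neighbors* if they differ in one attribute.

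A *query* asks whether a set is in $\mathcal T$. A *pass* is a batch of queries chosen on the basis of earlier passes. Every nonempty $\mathcal T$ is a theory of frequent sets: take its maximal members as rows, and call a set frequent if it occurs in some row.

We consider randomized algorithms that receive $\mathcal S$, $e$, and $b$, and always output $\mathcal T$. Let $Q(n,e,b)$ be the best achievable worst-case expected number of queries over instances with $|\Delta|\le e$ and $|\mathcal Bd(\mathcal T)|\le b$. Define $Q_k$ in the same way for algorithms with at most $k$ passes. Throughout, $n$ is sufficiently large, $\ell=\ln n$, and implied constants are absolute.

For $x,y>1$ put
$$\rho(x,y)=\exp\Bigl(\frac{\ln x\,\ln y}{\ln x+\ln y}\Bigr)=\min_{0\le\varepsilon\le1}\max(x^\varepsilon,y^{1-\varepsilon}).$$
The minimum is attained at $\varepsilon=\ln y/\ln(xy)$, where the two powers are equal. Hence $\rho$ is increasing, and $\rho(sx,sy)\le s\rho(x,y)$ for $s\ge1$.

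**Theorem 1.** *Let $1\le e\le b\le2^{n/4}$ and $\rho_0=\rho(2+ne/b,\;2+(e/b)\log_2b)$. Then*
$$\Omega(b\rho_0/\ell^3)\le Q(n,e,b)\le O(b\rho_0\ell^7).$$

**Theorem 2.** *In the same range, $Q_k(n,e,b)\ge(b+e\log_2b)/\ell^{O(k)}$ for all $k\ge1$.*

*Example.* Ignore powers of $\ell$. If $e\log_2b\le b$, then $Q$ is $b$, so correction is as cheap as verification. If $e=b=2^{n^\alpha}$ with $0<\alpha<1$, then $Q$ is $b\,n^{\alpha/(1+\alpha)}$, whereas a constant number of passes requires $b\,n^\alpha$ queries.

## 3. Guesses that are hard to correct

We hide the errors in two consecutive levels, so that they form an independent and almost dominating set in the graph between these levels. Small independent dominating sets in graphs without short cycles were constructed probabilistically by Harutyunyan et al. (2009). For the relation between maximal antichains and borders, see Boros et al. (2026).

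Choose integers $m,d$ and a real number $s_2$ with
$$n/2\le m\le n,\qquad d\le n/4,\qquad 2\le s_2\le d/(6\ell).\tag{1}$$
Let $\mathcal S$ consist of the subsets of $\{A_1,\dots,A_m\}$ of size less than $d$. Let $\mathcal X$ and $\mathcal Y$ be the subsets of sizes $d-1$ and $d$. Each member of $\mathcal X$ has $u=m-d+1$ neighbors in $\mathcal Y$, and each member of $\mathcal Y$ has $d$ neighbors in $\mathcal X$. Write $N=|\mathcal X|$, so that $|\mathcal Y|=Nu/d$.

Put $s_1=s_2u/d\le n$, and define $p,p'$ by
$$(1-p)^{d-1}=1/s_1,\qquad (1-p')^u=1/s_2.$$
With $\bar p=2\ell/d$ we have $p\le\bar p$, $p'\le(\ln s_2)/u\le\bar p$, and $p's_1\le\bar ps_2\le1/3$.

Put each member of $\mathcal X$ into a family $\mathcal D$ independently with probability $p$. Then put each member of $\mathcal Y$ that has no neighbor in $\mathcal D$ into a family $\mathcal I$, independently with probability $p's_1$. The theory is $\mathcal T=(\mathcal S\setminus\mathcal D)\cup\mathcal I$.

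Two upper neighbors of $X\in\mathcal X$ have no other common lower neighbor. So, given $X\notin\mathcal D$, its upper neighbors belong to $\mathcal I$ independently, each with probability $p'$. Using $p/(1-p)\ge-\ln(1-p)$, we obtain
$$\mathbb E|\mathcal D|\ge\frac{N(1-p)\ln s_1}{d},\qquad \mathbb E|\mathcal I|\le\frac{N(1-p)\ln s_2}{d}.\tag{2}$$

**Lemma 1.** *With probability $1-\exp(-\Omega(n))$ we have $|\Delta|\le4N\ell/d$ and $|\mathcal Bd(\mathcal T)|\le4N/s_2$.*

**Proof:** We have $\mathbb E|\mathcal D|\le2N\ell/d$ and $\mathbb E|\mathcal I|\le N\ell/d$. Besides the errors and at most $n$ unused singletons, the border contains only the following sets.

- Members of $\mathcal X\setminus\mathcal D$ with no neighbor in $\mathcal I$, and members of $\mathcal Y$ with no neighbor in $\mathcal D$. Each kind has expected number at most $N/s_2$.
- Sets of size $d-2$ all of whose neighbors in $\mathcal X$ are in $\mathcal D$. By double counting, there are at most $|\mathcal D|$ of these.
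- Sets of size $d+1$ all of whose lower neighbors are in $\mathcal I$. Looking at just two of the neighbors bounds their expected number by $N(u/d)^2p'^2\le N\ell/d$.

The expected border size is therefore at most $3N/s_2+n$.

The construction uses at most $nN$ independent coins. Changing one of them changes either quantity by at most $(n+1)^2$. Both claimed bounds exceed the means by $\Omega(N/n)$, and $N\ge2^{d-1}\ge n^8$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of an excess $a$, for $r$ coins of effect at most $c$, by $\exp(-2a^2/(rc^2))$. This proves the claim. □

For the next lemmas fix a correct deterministic algorithm. We may assume that it asks only sets in $\mathcal X\cup\mathcal Y$, each at most once. Let $q$ be its expected number of queries on the random theory, and let $H$ denote entropy in nats.

Suppose that $\tau$ is the sequence of answers up to some stopping point, and $\mu_\tau$ is the expected number of errors asked by then. For $0<a\le1$,
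$$H(\tau)\le\mu_\tau\ln(1/a)+aq.\tag{3}$$
Indeed, a query that hits an error with conditional probability $x$ contributes at most $x\ln(1/x)+x\le x\ln(1/a)+a$ to the chain rule.

**Lemma 2.** *We have $H(\mathcal T)\ge N/(2d)$ and $q\ge N\rho(s_1,s_2)/(12\ell s_2)\ge N/n$.*

**Proof:** Let $\mu=\mathbb E|\Delta|$ and $\varepsilon=\ln s_2/\ln(s_1s_2)$. By (2), $\mu\ge N/(2d)$ and $\mathbb E|\mathcal I|\le\varepsilon\mu$. Thus
$$H(\mathcal T)=H(\mathcal D)+H(\mathcal I\mid\mathcal D)\ge\mathbb E|\mathcal D|\ln\frac1{\bar p}+\mathbb E|\mathcal I|\ln\frac1{\bar ps_2}\ge\mu\ln\frac1{\bar ps_2^\varepsilon}\ge\mu.$$
The answers determine $\mathcal T$. Applying (3) with $a=3\bar ps_2^\varepsilon$ gives $aq\ge\mu\ln3$. Hence $q\ge N/(12\ell s_2^\varepsilon)$, and $s_2^{1-\varepsilon}=\rho(s_1,s_2)$. □

The theories that violate Lemma 1 contribute at most $nN\exp(-\Omega(n))=o(q)$ to $q$. By averaging over the coins of a randomized algorithm, any lower bound on $q$ therefore holds, within a factor 2, on some theory that satisfies Lemma 1.

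**Proof of the lower bound in Theorem 1:** The sets that contain none of $j$ given disjoint pairs form a theory with border size $2^j+j$. Every border set must be asked even if the guess is correct (Mannila and Toivonen, 1997, Theorem 4). Thus $Q\ge b/3$. This gives the required bound when $(e/b)\log_2b\le\ell^3$, since then $\rho_0=O(\ell^3)$.

Assume now that $(e/b)\log_2b>\ell^3$. Then $\log_2b>\ell^3$ and $\log e=\Omega(\log b)$. Put $g(m,d)=24\ell\binom m{d-1}/d$, and take the least $d$ with $g(n,d)\ge e$. We have $d\le n/4$ because $e\le2^{n/4}$. Since $g(n,d)\le n^d$, we also have $d=\Omega(\log b/\ell)=\Omega(\ell^2)$.

By minimality, $g(n,d)<ne$. Lowering $m$ from $n$ to $\lceil n/2\rceil$ divides $g$ by at least $(3/2)^{d-1}>n$ in total, and by at most 2 in each step. So some $m$ has $e/2\le g(m,d)\le e$, that is,
$$ed/(48\ell)\le N\le ed/(24\ell).\tag{4}$$

Take $s_2=4N/b$. Then $s_2=\Omega((e/b)\log b/\ell^2)$, $s_1=\Omega(ne/(b\ell))$, and (1) holds. The theories of Lemma 1 have at most $e$ errors and border size at most $b$. Lemma 2 now gives $Q=\Omega(b\rho(s_1,s_2)/\ell)=\Omega(b\rho_0/\ell^3)$. □

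## 4. Complexity of correction in few passes

Known errors help to locate further errors. We show that, in the construction above, one pass can multiply their number only by a power of $\ell$.

**Lemma 3.** *If the algorithm makes at most $k$ passes, then $q\ge N/\ell^{O(k)}$.*

**Proof:** Call a family $\mathcal W\subseteq\mathcal Y$ *scattered* if it has at least $(1-1/\ell)d|\mathcal W|$ neighbors in $\mathcal X$. Call every subfamily of $\mathcal X$ scattered as well. Since $s_1^{1/\ell}\le3$, a scattered family $\mathcal W$ consists of errors with probability at most $(3\bar p)^{|\mathcal W|}$.

For a family $\mathcal J$, let $Z(\mathcal J)$ be the largest size of a scattered subfamily of $\mathcal J\cap\Delta$. For fixed $\mathcal J$, summing over its subfamilies gives
$$\mathbb E\exp Z(\mathcal J)\le(1+9\bar p)^{|\mathcal J|}\le\exp(9\bar p|\mathcal J|).$$
Now let $\tau$ be the answers of the first $i$ passes, with distribution $P$, and let $\mathcal J_\tau$ be the next batch. By Jensen's inequality,
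$$\mathbb E\bigl[Z(\mathcal J_\tau)-9\bar p|\mathcal J_\tau|+\ln P(\tau)\bigr]\le\ln\sum_vP(v)\,\mathbb E\exp\bigl(Z(\mathcal J_v)-9\bar p|\mathcal J_v|\bigr)\le0.$$
Let $\mu_i$ be the expected number of errors asked in the first $i$ passes. Using (3) with $a=\bar p$, we obtain
$$\mathbb EZ(\mathcal J_\tau)\le H(\tau)+9\bar pq\le\ell\mu_i+10\bar pq.\tag{5}$$

Next we compare $Z$ with the number of errors. Let $D=\lceil9\ell\rceil$, and call $X\in\mathcal X$ *crowded* if it has more than $D$ neighbors in $\mathcal I$. This has probability at most $(3up'/D)^D\le n^{-9}$. So the expected number of members of $\mathcal I$ with a crowded neighbor is at most $Nn^{-8}\le\bar pq$.

Let $\mathcal W\subseteq\mathcal I$ have no crowded neighbor. Form $\mathcal W'$ by keeping each member independently with probability $s=1/(2D\ell)$. The expected number of neighbors of $\mathcal W'$ in $\mathcal X$ is at least $sd|\mathcal W|(1-sD)$. The excess of this number over $(1-1/\ell)d|\mathcal W'|$ thus has mean at least $sd|\mathcal W|/(2\ell)$, and it never exceeds $d|\mathcal W'|/\ell$. Hence some $\mathcal W'$ is scattered and has size at least $s|\mathcal W|/2$.

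Apart from those with a crowded neighbor, a batch $\mathcal J$ therefore contains $O(\ell^2)Z(\mathcal J)$ errors. With (5) this yields
$$\mu_{i+1}+\bar pq\le O(\ell^3)(\mu_i+\bar pq),\qquad\mu_0=0.$$
By Lemma 2 and (3), $N/(2d)\le H(\mathcal T)\le\ell\mu_k+\bar pq\le\ell^{O(k)}q/d$. □

**Proof of Theorem 2:** The bound $b/3$ always holds, and it suffices if $(e/b)\log_2b\le\ell^3$. Otherwise apply Lemma 3 with the parameters in (4), for which $N=\Omega(e\log b/\ell^2)$. □

The guess-and-correct algorithm finishes on these instances in at most four passes, two downward and two upward. The bound is thus not caused by long chains of errors.

## 5. A reweighting algorithm

The algorithm visits the sets in a biased random order. It keeps weights that estimate where errors are, and it asks a set early when its weight becomes large. Multiplicative reweighting and its analysis by logarithmic loss are standard in online prediction (Cesa-Bianchi and Lugosi, 2006). Greedy extension to a maximal set is used as in Gainanov (1984).

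Put $t_1=\ell^2+ne/b$, $t_2=\ell^2+(e/b)\log_2b$, and $\varepsilon=\ln t_2/\ln(t_1t_2)$. From now on $\rho=t_1^\varepsilon=t_2^{1-\varepsilon}$. We have $1/\ell\le\varepsilon\le1/2$, $\ell\le\rho\le n$, and $\rho\le\ell^2\rho_0$. Also put
$$\beta=\frac1{1-\varepsilon},\quad c=\frac{1-\varepsilon}{\varepsilon(1+2/\ell)},\quad K=\frac{t_1}\rho,\quad\theta=\ell^{-3},\quad J=\lceil\ell^2\rceil.$$

A set is *known* if its status follows by monotonicity from the answers so far. Known sets are never actually asked. The sets $U$ and $Y=U\triangle\{A_j\}$ are *opposite at level $j$* if exactly one of them is in $\mathcal S$. If such a $Y$ is a known error, then $U$ is known too.

*Cells.* A *cell of depth $j$* consists of the sets with a prescribed intersection with $\{A_1,\dots,A_j\}$. A cell of depth $j-1$ splits *at level $j$* into two halves.

Let $\mathcal V$ be the family of sets within Hamming distance $\log_2e$ of $\mathcal Bd(\mathcal S)$. An error outside $\mathcal S$ contains a minimal nonmember of $\mathcal S$, and all sets between the two are errors. This and the dual statement show that $\Delta\subseteq\mathcal V$.

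In each cell, call the half with more members of $\mathcal V$ *heavy* and the other half *light*, breaking ties in a fixed way. A set in $\mathcal Bd(\mathcal S)\setminus\mathcal Bd(\mathcal T)$ is an error or a neighbor of one, so $|\mathcal Bd(\mathcal S)|\le b+(n+1)e$. The number of levels at which a given error lies in the light half is therefore at most
$$h=\log_2|\mathcal V|=O(\ell\log(2b)).$$

*Weights and stakes.* Each set has a *weight* $w$, initially 0, and a *stake* $x$, initially 1. In a cell, an *active pair* $(U,Y)$ consists of two unknown opposite sets such that $U$ is in the light half, $Y$ is in the heavy half, $x(U)<K$, and $w(Y)>0$.

*Probes.* A probe starts when the search asks an unknown set $Z$ in its turn and the answer agrees with the guess. We describe the case $Z\in\mathcal S\cap\mathcal T$. The other case is dual: it removes attributes while staying outside $\mathcal S\cup\mathcal T$. All arguments below apply to both cases.

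Let $X_n=Z$. For $j=n,\dots,1$, let $X_{j-1}=X_j\cup\{A_j\}$ if this set is in $\mathcal S\cap\mathcal T$, and let $X_{j-1}=X_j$ otherwise. Define
$$D_j=\{i\le j\mid A_i\notin X_j\text{ and }X_j\cup\{A_i\}\in\mathcal S\cap\mathcal T\}.$$
The sets $D_j$ increase with $j$. The probe has three steps.

1. Find $X_0$, which determines every $X_j$. To do so, apply the greedy rule to the members of $\mathcal S$ not known to be outside $\mathcal T$, ask the result, and repeat until it is in $\mathcal T$. The rule returns a lexicographic maximum over a family containing $\mathcal S\cap\mathcal T$, so the final result is $X_0$.
2. Find by binary search the largest $k$ with $|D_k|<J$. For each trial value $j$, ask the sets $X_j\cup\{A_i\}$ with $i\le j$ and $A_i\notin X_j$ that lie in $\mathcal S$, stopping once $J$ of them are found in $\mathcal T$. Then ask $X_0\cup\{A_i\}$ for all $i\in D_k$.
3. Call $U=X_k$ the *anchor*. The *tests* are the sets opposite to $U$ at levels at most $k$ that were unknown just before $Z$ was asked. Give weight $n^{-3}$ to every test of weight 0.

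A probe asks $O(\ell^3)$ sets that are not errors. Each $X_j$ is unknown before the probe and known after it, so different probes have no such set in common.

Let $Y_1,\dots,Y_m$ be the tests in order of decreasing level, and let $p_1,\dots,p_m$ be their weights at this point. Each lies in a half that has not yet been visited. Call the test heavy or light according to that half. For $z\in\{0,1\}^m$ with $|z|$ ones, define the *penalty*
$$\psi(z)=\begin{cases}1&\text{if }|z|=0,\\ \min(1,\beta^{|z|}/t_2)&\text{if }z_i=1\text{ for some light test }Y_i,\\0&\text{otherwise.}\end{cases}$$
Let $P$ be the product distribution with means $p_i$, and let $P'(z)$ be proportional to $P(z)(1-\psi(z)/2)$. Let $\xi_i$ indicate that $Y_i$ is an error. To *reweight* $Y_i$ means to set
$$w(Y_i):=P'(z_i=1\mid z_1=\xi_1,\dots,z_{i-1}=\xi_{i-1}).$$

**Algorithm 1.** The *reweighting algorithm* for correcting a guess.

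**Input:** A guess $\mathcal S$ and the bounds $e,b$.

**Output:** The theory $\mathcal T$.

**Method:** Visit the cell of depth 0, and output the sets known to be in $\mathcal T$. A cell is visited as follows.

1. If the cell is a singleton $\{Z\}$ and $Z$ is unknown, ask $Z$, and run a probe if $Z$ is not an error. For any singleton, return here.
2. For each active pair $(U,Y)$, record $p_Y=w(Y)$ and set $w(Y):=p_Y(1-x(U)/t_1)$.
3. Using a fresh coin, put the light half first with probability $\varepsilon$, and the heavy half first otherwise.
4. If the light half is first, set $x(U):=x(U)(1+cp_Y)$ for each pair of Step 2.
5. Visit the first half.
6. For each probe started in Step 5, reweight its test in the second half, if it has one.
7. Ask every unknown set of weight greater than $\theta$.
8. Visit the second half.

Every set in a cell is known after the visit. Hence the algorithm is correct, and the values $\xi_1,\dots,\xi_{i-1}$ needed in Step 6 are available. By Step 7, all the numbers $p_Y$ and $p_i$ are at most $\theta$.

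## 6. Complexity of the algorithm

Fix $\mathcal T$, and let $M$ be the number of probes. Call a set *mature* if its stake reaches $K$. We first show that a probe without a mature anchor predicts a substantial penalty. We then show that the actual penalties are small. The discrepancy improves the weights, and this can happen only to a limited extent.

**Lemma 4.** *For every probe, either the anchor is mature or $\mathbb E_P\psi=\Omega(1/\rho)$.*

**Proof:** Suppose that the heavy tests have total weight at least $\ln\rho+4$. Those newly given weight $n^{-3}$ contribute less than 1. Unless the anchor was already mature, each of the others formed an active pair with it and multiplied its stake by at least $1+cp_i$. Since $c\le\ell$ and $\ln\rho\le\ell$, the logarithm of the product of these factors is at least
$$c(1-c\theta)(\ln\rho+3)\ge\frac{1-\varepsilon}\varepsilon\ln\rho=\ln K.$$
So the anchor is mature.

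If all tests together have weight at most $\ln\rho+5$, then $P(|z|=0)\ge\exp(-(1+\theta)(\ln\rho+5))=\Omega(1/\rho)$.

In the remaining case, set aside light tests of total weight between 1 and 2. With probability at least $1/2$, one of them has $z_i=1$. Let $r$ count the ones among the other tests. We bound $\mathbb E\min(t_2,\beta^r)$ from below, so we may lower their weights until the sum is $\ln\rho$. Then
$$\mathbb E\beta^r=\prod_i(1+(\beta-1)p_i)\ge\rho^{\beta-1}/2=t_2/(2\rho).$$
Under the distribution tilted by $\beta^r$, the mean of $r$ is at most $\beta\ln\rho=\ln t_2$. By Markov's inequality, the event $\beta^r>t_2$ has tilted probability at most $\ln\beta<0.7$. Hence $\mathbb E\min(t_2,\beta^r)\ge0.3\,\mathbb E\beta^r$, and the claim follows by independence. □

**Lemma 5.** *The expected sum of $\psi(\xi)$ over all probes is $O(b\ell^2)$.*

**Proof:** First consider probes with $|\xi|=0$. At most $b$ of them have $X_0\in\mathcal Bd(\mathcal T)$. For any other, choose $A_j\notin X_0$ with $X_0\cup\{A_j\}\in\mathcal T$. Note that every superset of $Z$ in $\mathcal T$ was unknown before the probe.

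Suppose that $j\le k$. Then $U\cup\{A_j\}$ must be in $\mathcal S$, since otherwise it would be both a test and an error. So $j\in D_k$, and the probe discovers the error $X_0\cup\{A_j\}$. There are at most $e$ such probes.

Suppose that $j>k$. Then $Y=X_j\cup\{A_j\}$ is an error, because it is in $\mathcal T$ and the greedy rule rejected it. The pair $(Y,j)$ determines $X_j$ and $D_j$, and it belongs to at most one probe. For $Z$ to be unknown, the half containing $X_j$ must have come first at every level in $D_j$. Since $|D_j|\ge J$, this has probability at most $(1-\varepsilon)^J\le1/n$. There are at most $ne$ pairs, so the expected number of these probes is at most $e$.

Now consider probes in which a light test is an error. Their anchors belong to a family of at most $he$ sets that does not depend on the coins. Fix such a set $U$, and let $j_1<j_2<\cdots$ be the levels at which it has an opposite error. Let $r^*$ be the largest $r$ such that the half containing $U$ comes first at each of $j_1,\dots,j_r$.

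If $U$ is an anchor, all its opposite errors at levels at most $k$ are tests. Thus $|\xi|\le r^*$. We have $\Pr(r^*\ge r)\le\beta^{-r}$, so $\mathbb E\min(t_2,\beta^{r^*})\le1+\ln t_2$. These probes therefore contribute at most $he(1+\ln t_2)/t_2=O(b\ell^2)$. □

The *score* of a set $Y$ of positive weight is $\ln w(Y)$ if $Y$ is an error, and $\ln(1-w(Y))$ otherwise. Let $G_2$ and $G_6$ be the total changes of score caused by Steps 2 and 6. Let $M^*$ be the number of mature sets.

**Lemma 6.** $\mathbb EG_2\ge\mathbb EM^*/(2\rho)-2b$.

**Proof:** Consider an active pair $(U,Y)$ with $x=x(U)$ and $p=p_Y$, and let $\xi$ indicate that $Y$ is an error. Both $x/t_1$ and $p$ are at most $1/\ell$. The change of score $g$ equals $\ln(1-x/t_1)$ if $\xi=1$, and it is at least $px/t_1$ otherwise. In both cases
$$t_1g\ge x\bigl(p-(1+2/\ell)\xi\bigr).$$

Say that $U$ is *discarded* if $\xi=1$ and the heavy half goes first. Then $U$ is known before its own half is visited, so it is never active again. Let $\Phi$ be the sum of $x(U)-1$ over the sets not discarded. Initially $\Phi=0$, and finally $\Phi\ge(K-1)M^*$.

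Over the coin of Step 3, the expected change of $\Phi$ due to the pair is
$$\varepsilon cpx-(1-\varepsilon)\xi(x-1)\le\varepsilon c\,(t_1g+2\xi).$$
At most $ne\le bt_1$ active pairs have $\xi=1$, and $\varepsilon c\le1$. Summing gives $(K-1)\mathbb EM^*\le t_1(\mathbb EG_2+2b)$. Finally, $(K-1)/t_1\ge1/(2\rho)$. □

**Proof of the upper bound in Theorem 1:** Between a probe and the reweighting of its test $Y_i$, the search stays in the other half at that level. So the weight of $Y_i$ is still $p_i$ when it is reweighted. The reweightings of one probe therefore change the total score by
$$\ln\frac{P'(\xi)}{P(\xi)}=\ln\frac{1-\psi(\xi)/2}{1-\mathbb E_P\psi/2}\ge\tfrac12\mathbb E_P\psi-\psi(\xi).$$
Anchors are distinct, so Lemmas 4–6 give
$$\mathbb E(G_2+G_6)\ge\Omega(\mathbb EM/\rho)-O(b\ell^2).\tag{6}$$

On the other hand, at most $nM$ sets receive a positive weight, each starting at $n^{-3}$, and scores are never positive. Let $F$ be the number of nonerrors asked in Step 7. Their weights do not change again, so their final scores are at most $-\theta$. Thus
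$$G_2+G_6\le3e\ell+2M/n^2-\theta F.\tag{7}$$

Since $\rho\le n$ and $e\le b$, inequalities (6) and (7) imply $\mathbb EM=O(b\rho\ell^2)$ and $\mathbb EF=O(b\ell^5)$. The algorithm makes at most $e+O(\ell^3)M+F$ queries, and $\rho\le\ell^2\rho_0$. □

## 7. Concluding remarks

For $e\le b\le2^{n/4}$ we have determined the randomized query complexity of correcting a guess, up to powers of $\log n$. When the border is exponentially large, the guess-and-correct bound can be improved by a factor of about $\sqrt{1+ne/b}$, and no further. With $o(\log n/\log\log n)$ passes, the possible improvement is only $n^{o(1)}$.

Only queries have been counted. Algorithm 1 is highly sequential and, as stated, takes exponential time. It remains open whether the same query bound can be reached deterministically or with efficient computation, and how many passes are sufficient for it.
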